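# Which neural network controllers can Zames-Falb multipliers certify? A converse theorem for linear plants under state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear plant under state feedback by a feed-forward neural network with skip connections and activation slopes in $[0,1]$. The outcome of a multiplier test depends on how the network realizes its feedback law. Assuming that ReLU neurons are available, we prove that a law has a realization passing the Zames-Falb test for repeated nonlinearities if and only if it can be deformed into a linear law through globally exponentially stabilizing network laws. The realization is exact and memoryless, an acausal multiplier of order one suffices, and no absolute stability criterion certifies more laws. In particular, every exponentially stabilizing bias-free ReLU controller has a certified realization. Causal and anticausal multipliers of any order force a convex Lyapunov function, and they fail for all realizations of a deadbeat controller with three neurons. For networks with biases, the Hopf map yields a deadbeat controller with no absolutely stable realization by standard activations. We give no bound on the size of the certified networks.

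## I. Introduction

Stability of a linear plant in feedback with a neural network (NN) is commonly verified by describing the activations with integral quadratic constraints (IQCs) and solving a linear matrix inequality (LMI) [2], [3]. Pauli, Gramlich, Berberich and Allgöwer [1] brought acausal Zames-Falb multipliers [4], [5] into this setting. Their examples show a clear gain from coupling the identical neurons of a bias-free network, and a small gain from acausality. What the method can achieve at best has remained unclear. This matters when the LMI is an acceptance test for trained controllers [6], since every law without a certificate is then lost to the designer.

In this paper, we ask which feedback laws have *some* realization that passes the test. A multiplier test sees the weights of a network, so two networks that compute the same function can receive different verdicts.

For a fixed realization, the test is conservative: Kharitenko [7] recently found an absolutely stable loop without a Zames-Falb multiplier. The test is exact for vector-valued gradient nonlinearities [8], it can be sharpened for ReLU [9], and restrictions on causality are known to cost accuracy in examples [10]. The closest results that allow the network to change concern static properties. Interval-certified networks are universal approximators [11], and so are layerwise certified 1-Lipschitz networks [12]. In feedback loops, stability can be built in by a Youla parameterization [13], which needs controller states, or by projection onto a Lyapunov inequality [14], which does not give a multiplier certificate. We know of no converse theorem for memoryless NN controllers.

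Our main contribution is such a theorem, for state feedback networks that may use skip connections and ReLU neurons. Soundness of IQC tests rests on a homotopy from the nonlinear loop to a linear one [3]. Theorem 1 shows that the existence of a stabilizing homotopy is also sufficient: the law then has an exact realization certified by a multiplier of order one. Theorem 2 supplies the homotopy for all stabilizing bias-free ReLU networks, and for laws having a Lyapunov function with star-shaped sublevel sets. Theorem 3 shows that one-sided multipliers imply a convex Lyapunov function. Two examples show that neither acausality nor the homotopy can be dropped.

The proof interpolates dual solutions of the LMI by gradient maps, as in [8], [15]. Its new step is a network that changes the control input while keeping exact account of a Lyapunov inequality, up to an arbitrarily small error, for all activations at once. This step adapts the ideas of discrete gradients [16] and energy tanks [17]. Like the construction in [12], it uses many small moves with a second-order loss.

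Section II defines the networks and the test. Section III proves the three theorems, Section IV contains the examples, and Section V concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $f^k$ is the $k$-th iterate of $f$. For maps vanishing at zero, $\|f\|=\sup_{x\ne0}|f(x)|/|x|$. A map is globally exponentially stable (GES) if $|f^k(x)|\le c\rho^k|x|$ for some $c$ and $\rho<1$. Constants denoted by $C$ may change from line to line.

## II. Description of networks by multipliers

### A. Problem formulation

The plant is $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. An *activation* is a function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and all difference quotients in $[0,1]$. We fix a set $\Phi$ of activations that contains ReLU. A *network* with $q$ neurons is given by

$$v=N_0x+N_1w,\qquad w_i=\varphi_i(v_i),\qquad u=Kx+Rw, \tag{1}$$

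where $N_1\in\mathbb R^{q\times q}$ is strictly lower triangular and $\varphi_i\in\Phi$. Two neurons have the same *type* if $\varphi_i=\varphi_j$. Networks with other input and output dimensions are defined likewise. Sums, stacks and compositions of networks are networks.

As in [1], biases are removed by shifting to the steady state. Each shifted function $\varphi(\cdot+b)-\varphi(b)$ counts as its own element of $\Phi$. Unlike [1], we allow skip connections and use global slope bounds.

Let $\mathcal N$ be the vector space of laws $\kappa:\mathbb R^n\to\mathbb R^m$ realized by networks, with the norm $\|\cdot\|$. All these laws are globally Lipschitz. Let $\mathcal S\subset\mathcal N$ consist of those for which $f_\kappa(x)=Ax+B\kappa(x)$ is GES.

**Definition 1 (Deformable law).** A law is *deformable* if a continuous path in $\mathcal S$ joins it to a linear law.

**Definition 2 (Absolute stability).** A network is *absolutely stable* if the loop is GES whenever each type is replaced by an arbitrary activation, the same one for all neurons of that type.

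**Problem 1.** Determine the laws in $\mathcal N$ that have a realization certified by a Zames-Falb multiplier.

**Lemma 1.** *If $f$ is Lipschitz and GES, then all $f'$ with $\|f'-f\|$ small are GES with common constants. Hence $\mathcal S$ is open, and $c,\rho$ can be chosen uniformly on its compact subsets.*

*Proof.* Choose $T$ with $\|f^T\|\le1/4$. If $\|f'-f\|\le1$, induction gives $\|f'^k-f^k\|\le C\|f'-f\|$ for $k\le T$. So $\|f'^T\|\le1/2$ when $\|f'-f\|$ is small. ∎

### B. The Zames-Falb test

Put $p=v-w$. A *multiplier of order $\ell$* consists of matrices $M_{-\ell},\dots,M_\ell\in\mathbb R^{q\times q}$ with three properties:

- Entries that couple neurons of different types vanish.
- All entries other than the diagonal of $M_0$ are nonpositive.
- The row and column sums of $\sum_jM_j$ are nonnegative.

For a single type, this is the class ZF-R of [1]. The multiplier is *causal* if $M_j=0$ for $j<0$ and *anticausal* if $M_j=0$ for $j>0$. In either case we call it *one-sided*. Its supply is

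$$s=p^\top M_0w+\sum_{j=1}^{\ell}\big(p^\top M_jw_{-j}+p_{-j}^\top M_{-j}w\big), \tag{2}$$

where the index $-j$ denotes the value $j$ steps earlier. If the signals obey the activations for $k\ge0$ and vanish for $k<0$, then $\sum_{k=0}^Ns_k\ge0$ for all $N$ ([5], [1, Thm. 1], applied to each type).

Let $\xi=(v_{-1},w_{-1},\dots,v_{-\ell},w_{-\ell})$ and $\eta=(x,\xi)$. If $w$ is regarded as a free input, the successor $\eta_+$ is linear in $(\eta,w)$ and $s$ is quadratic.

**Definition 3 (Zames-Falb test).** A network *passes the test* if $A+BK$ is Schur and there are a multiplier and a symmetric $X$ with

$$\eta_+^\top X\eta_+-\eta^\top X\eta+s<0\qquad\text{for all }(\eta,w)\ne0. \tag{3}$$

**Remark 1.** By the KYP lemma, this is the classical frequency-domain test, which does not depend on the factorization of the multiplier. The LMI in [1] asks for $X\succ0$, which implies the Schur property but does depend on the factorization. We obtain $X\succ0$ after delaying a diagonal part of $M_0$ by one step. We do not claim it for the factorization (2).

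**Lemma 2.** *A network that passes the test is absolutely stable.*

*Proof.* Fix replacement activations, multiply them by $\theta\in[0,1]$, and call the closed loop $f_\theta$. It is continuous in $\theta$ for $\|\cdot\|$, and $f_0=A+BK$. The set of $\theta$ for which $f_\theta$ is GES contains $0$ and is open by Lemma 1.

For such $\theta$, summing (3) from $\eta_0=(x_0,0)$ gives $\sum_k|x_k|^2\le C|x_0|^2$, with $C$ independent of $\theta$. This bound passes to limits in $\theta$. It also implies GES, because the sum decreases by the factor $1-1/C$ in each step. The set is therefore closed as well, and it contains $1$. ∎

### C. Vector-valued neurons

A *lift* $F$ consists of a finite-dimensional Euclidean space $E$ and, for each $\varphi\in\Phi$, a 1-Lipschitz map $F_\varphi:E\to E$ that vanishes at zero and is the gradient of a convex function. A network $g:\mathbb R^a\to\mathbb R^b$ defines $g_F:E^a\to E^b$ by letting its weights act on $E$-valued signals and replacing $\varphi$ by $F_\varphi$. The original activations form a lift with $E=\mathbb R$. Each network has a Lipschitz constant common to all lifts.

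**Definition 4 (Lift stability).** A controller network with closed loop $f$ is *lift-stable* if there is a $T$ such that $|f_F^T(x)|\le|x|/2$ for all lifts $F$ and all $x\in E^n$.

The next lemma, proved in Appendix A, says that a network can carry out backpropagation without knowing its own activations.

**Lemma 3 (Discrete adjoint).** *For each network $g:\mathbb R^a\to\mathbb R^b$ there is an $L$ with the following property. For every $\varepsilon>0$ there is a network $g^*$ such that, for all lifts, all $z,z'\in E^a$ and all $e\in E^b$, the vector $e^*=g_F^*(z,z',e)\in E^a$ satisfies $|e^*|\le L|e|$ and*

$$\big|\langle e,g_F(z')-g_F(z)\rangle-\langle e^*,z'-z\rangle\big|\le\varepsilon\big(|e|^2+|z'-z|^2\big). \tag{4}$$

## III. Converse stability analysis

### A. Characterization of certifiable laws

**Theorem 1 (Converse theorem).** *Let $\Phi$ contain ReLU. For $\kappa\in\mathcal N$, the following are equivalent.*

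1. *$\kappa$ is deformable.*
2. *Some realization of $\kappa$ is absolutely stable.*
3. *Some realization of $\kappa$ passes the test.*
4. *Some realization of $\kappa$ passes the test with a multiplier of order one.*

*In statement 4, one can also arrange that (3) holds with some $X\succ0$ when $s$ is replaced by $\tilde s=s-p^\top Dw+p_{-1}^\top Dw_{-1}$. Here $D\succeq0$ is diagonal, and $\tilde s\ge0$ at every time step of the loop.*

Statement 2 covers every criterion that proves absolute stability, including the full-block circle and Yakubovich multipliers of [1] for the bounds $[0,1]$. Such criteria can certify more networks, but they certify no further laws.

The main step is to preserve lift stability under a change of the law. It is essential that the admissible change depends only on the function $\kappa$ and not on its realization.

**Lemma 4 (Continuation).** *Suppose that $\kappa$ has a lift-stable realization, and write $f=f_\kappa$. Let $d\in\mathcal N$ satisfy*

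$$\sum_{k=0}^\infty\Big|\,\big|f^k\big(f(x)+\theta Bd(x)\big)\big|^2-|f^{k+1}(x)|^2\Big|\le\tfrac18|x|^2 \tag{5}$$

*for all $x\in\mathbb R^n$ and $\theta\in[0,1]$. Then $\kappa+d$ has a lift-stable realization.*

*Proof.* Take $T$ from Definition 4. Let $g$ be the network $x\mapsto(x,f(x),\dots,f^{T-1}(x))$, and put $V_F=|g_F|^2$. For every lift,

$$|x|^2\le V_F(x)\le C|x|^2,\qquad V_F(f_F(x))\le V_F(x)-\tfrac34|x|^2. \tag{6}$$

*The gate.* Define

$$\operatorname{clip}(b,r)=\operatorname{ReLU}(b+r)-\operatorname{ReLU}(b-r)-r.$$

For $r\ge0$, this is the projection of $b$ onto $[-r,r]$. Define a network $\Gamma:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ by

$$\Gamma(\sigma,b)_j=\operatorname{clip}\Big(b_j,\;2\|d\|\sum_i\big[\operatorname{ReLU}(\sigma_i)+\operatorname{ReLU}(-\sigma_i)\big]\Big).$$

Every lift satisfies $\Gamma_F(0,b)=0$, and hence $|\Gamma_F(\sigma,b)|\le C|\sigma|$. For the original activations, $\Gamma(\sigma,b)=b$ whenever $|b|\le2\|d\||\sigma|$.

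*The new controller.* Fix an integer $J$ and take $g^*,\Gamma^*$ from Lemma 3 with $\varepsilon=J^{-2}$. Set $u_0=\kappa(x)$, $\sigma_0=x/\sqrt2$ and $y_i=Ax+Bu_i$. For $i=0,\dots,J-1$, let

$$\begin{aligned}
u_{i+1}&=u_i+\Gamma(\sigma_i,d(x))/J,\\
\alpha_i&=g^*\big(y_i,\,y_{i+1},\,g(y_i)+g(y_{i+1})\big),\\
\beta_i&=\text{the $\sigma$-component of }\Gamma^*\big((0,d(x)),\,(\sigma_i,d(x)),\,B^\top\alpha_i\big),\\
\sigma_{i+1}&=\sigma_i-\beta_i/(2J).
\end{aligned}$$

The map $x\mapsto u_J$ is a network. The signal $\sigma_i$ stores the unused part of the decrease in (6).

*A conserved quantity.* Evaluate this network under any lift, and drop the index $F$. All constants below are independent of $J$, $F$ and $x$. We have

$$|y_{i+1}-y_i|\le C|\sigma_i|/J,\qquad|\alpha_i|+|\beta_i|\le C(|y_i|+|y_{i+1}|).$$

So $|y_i|+|\sigma_i|$ grows by a factor of at most $1+C/J$ per step. Consequently $y_i,\sigma_i,\alpha_i,\beta_i$ are all bounded by $C|x|$. Applying (4) first to $g$ and then to $\Gamma$ gives

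$$\begin{aligned}
V(y_{i+1})-V(y_i)&=\langle g(y_i)+g(y_{i+1}),\,g(y_{i+1})-g(y_i)\rangle\\
&=\tfrac1J\big\langle B^\top\alpha_i,\,\Gamma(\sigma_i,d(x))-\Gamma(0,d(x))\big\rangle+O(J^{-2}|x|^2)\\
&=\tfrac1J\langle\beta_i,\sigma_i\rangle+O(J^{-2}|x|^2).
\end{aligned}$$

On the other hand, $|\sigma_{i+1}|^2-|\sigma_i|^2=-\frac1J\langle\beta_i,\sigma_i\rangle+O(J^{-2}|x|^2)$. Adding the two identities and summing over $i$ leaves an error $O(J^{-1}|x|^2)$. For $J$ large, therefore,

$$\Big|V(y_i)+|\sigma_i|^2-V(y_0)-\tfrac12|x|^2\Big|\le\tfrac18|x|^2,\qquad0\le i\le J. \tag{7}$$

*Lift stability.* Since $y_0=f(x)$, (6) and (7) give

$$V(y_J)\le V(y_0)+\tfrac58|x|^2\le V(x)-\tfrac18|x|^2$$

for every lift. With the bounds on $V$ in (6), the new controller is lift-stable.

*Exactness.* Now use the original activations, and suppose that $u_i=\kappa(x)+(i/J)d(x)$. By (5), $V(y_i)-V(y_0)\le|x|^2/8$. Then (7) gives $|\sigma_i|^2\ge|x|^2/4$. Thus $|d(x)|\le2\|d\||\sigma_i|$, so $\Gamma(\sigma_i,d(x))=d(x)$. By induction, $u_J=\kappa(x)+d(x)$. ∎

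The following lemma, proved in Appendix B, turns lift stability into an LMI certificate.

**Lemma 5.** *By appending neurons with zero output weights, any lift-stable network can be made to pass the test with a multiplier of order one. The last assertion of Theorem 1 holds for this multiplier.*

*Proof of Theorem 1.* The implication 4 ⇒ 3 is trivial, and 3 ⇒ 2 is Lemma 2.

For 2 ⇒ 1, replace each $\varphi_i$ by $\theta\varphi_i$. This amounts to multiplying $N_1$ and $R$ by $\theta$, so it gives a path in $\mathcal S$ from $Kx$ to $\kappa$.

For 1 ⇒ 4, note that $\mathcal S$ is open, so the path can be taken polygonal. The closed loops along it share a Lipschitz constant $L$ and, by Lemma 1, constants $c,\rho$. For any law on the path and $\|d\|\le1$, the $k$-th term of (5) is at most

$$C\min\{L^{2k}\|d\|,\ \rho^{2k}\}\,|x|^2.$$

The sum of these bounds tends to zero with $\|d\|$. Hence there is a $\delta>0$ such that (5) holds everywhere on the path whenever $\|d\|\le\delta$.

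The linear endpoint has a lift-stable realization without neurons. Finitely many applications of Lemma 4 give a lift-stable realization of $\kappa$, and Lemma 5 completes the proof. ∎

### B. Classes of deformable laws

We consider Lyapunov functions with star-shaped sublevel sets, meaning

$$c_1|x|^2\le V(x)\le c_2|x|^2,\qquad V(f_\kappa(x))\le\rho V(x),\qquad V(\theta x)\le V(x) \tag{8}$$

for some $c_1,c_2>0$, $\rho<1$ and all $\theta\in[0,1]$. The last inequality is automatic if $V$ is convex.

**Theorem 2.** *Let $\kappa\in\mathcal N$.*

*(a) If $\theta f_\kappa$ is GES for every $\theta\in(0,1]$, then $\kappa$ is deformable. This holds if $\kappa\in\mathcal S$ is positively homogeneous, and it holds if (8) is satisfied on $\mathbb R^n$.*

*(b) Suppose that $\Phi$ also contains $\operatorname{ReLU}(\cdot-1)$. Let $\Omega$ be compact and convex with $0\in\operatorname{int}\Omega$ and $f_\kappa(\Omega)\subset\operatorname{int}\Omega$. If (8) holds on $\Omega$, then some deformable law coincides with $\kappa$ on $\Omega$.*

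*Proof.* (a) In the homogeneous case, $(\theta f_\kappa)^k=\theta^kf_\kappa^k$. Under (8), $V$ is a Lyapunov function for $\theta f_\kappa$. It remains to prove the first claim.

Its hypothesis and conclusion are invariant under linear feedback and linear changes of state and input coordinates. We may therefore assume that $x=(y,z)$ and

$$y_{i,1}^+=u_i,\qquad y_{i,j}^+=y_{i,j-1}\quad(j\ge2),\qquad z^+=A_uz,$$

and that any remaining inputs have no effect. To obtain this form, take the Kalman decomposition, separate the spectra of its two blocks by feedback, and remove their coupling by a Sylvester equation. Then use the Brunovský form [18] of the controllable block. The matrix $A_u$ is Schur because $\kappa\in\mathcal S$.

First use the laws $\kappa(y,\theta z)$, with $\theta$ going from $1$ to $0$. If $(y_k,z_k)$ is a trajectory under such a law, then $(y_k,\theta z_k)$ is a trajectory of $f_\kappa$. So these laws lie in $\mathcal S$.

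Next use $\theta\kappa(\Theta y,0)$, where $\Theta$ multiplies $y_{i,j}$ by $\theta^{j-1}$. For $\theta>0$, the vector $(\Theta y,0)$ evolves under $\theta f_\kappa$, so this law lies in $\mathcal S$. For $\theta=0$ it is the zero law, under which $y$ vanishes in finite time. Both paths are continuous because $\kappa$ is Lipschitz.

Part (b) is proved in Appendix C. ∎

Taking $\Phi=\{\operatorname{ReLU}\}$ gives a converse without any topological hypothesis.

**Corollary 1.** *A bias-free ReLU state feedback is exponentially stabilizing if and only if some bias-free ReLU network (1) computes the same function and passes the test with a multiplier of order one.*

Part (b) is a regional counterpart. It provides a certified network whose trajectories from $\Omega$ are exactly those of $\kappa$.

### C. One-sided multipliers

**Theorem 3.** *Suppose that some realization of $\kappa$ passes the test with a one-sided multiplier of any order. Then there are a convex function $W$ and an $\varepsilon>0$ with*

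$$\varepsilon|x|^2\le W(x)\le C|x|^2,\qquad W(f_\kappa(x))\le W(x)-\varepsilon|x|^2.$$

*Proof.* Let the multiplier be causal, and choose $\varepsilon>0$ so that the left side of (3) is at most $-\varepsilon|\eta|^2$. Run the loop with identity activations from any $\eta_0$. Then $p_k=0$ and $s_k=0$ for $k\ge0$, and $\eta_k\to0$ by Lemma 2. Summing (3) shows that $X\succeq\varepsilon I$.

We now use the standard telescoping of convex potentials, as in [19]. For each type, the pairs $(\varphi(v),v-\varphi(v))$ form a monotone relation in $\mathbb R^2$ through the origin. They lie in the subdifferential of a convex function $\psi:\mathbb R\to[0,\infty]$ with $\psi(0)=0$ [20, §24]. We apply these functions componentwise, according to type. Let $\Xi$ be the convex set of all $\xi$ for which every $\psi(w_{-j})$ is finite.

Take any $x$ and any $\xi\in\Xi$, and let $w$ be the true neuron outputs at $x$. The supply is a nonnegative combination of the terms $p_iw_i$, weighted by the row sums, and of terms $p_i(w_i-y)$. Here $y$ is a present or past output of the same type. Since $p_iw_i\ge\psi(w_i)$ and $p_i(w_i-y)\ge\psi(w_i)-\psi(y)$, we obtain

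$$s\ge\mathbf 1^\top M_0\psi(w)+\sum_{j=1}^\ell\mathbf 1^\top M_j\psi(w_{-j}).$$

Put $c_j^\top=-\mathbf 1^\top\sum_{i\ge j}M_i\ge0$ for $j\ge1$, and $\Psi(\xi)=\sum_{j=1}^\ell c_j^\top\psi(w_{-j})$. The column sum condition says that $\mathbf 1^\top M_0\ge c_1^\top$. Hence $s\ge\Psi(\xi_+)-\Psi(\xi)$.

The function $U(\eta)=\eta^\top X\eta+\Psi(\xi)$ is convex and satisfies $U(\eta_+)\le U(\eta)-\varepsilon|x|^2$. Moreover, $\xi_+\in\Xi$, and $x_+=f_\kappa(x)$ does not depend on $\xi$. So $W(x)=\inf_{\xi\in\Xi}U(x,\xi)$ has the required properties.

For an anticausal multiplier, exchange $p$ with $w$, transpose the matrices, and use zero activations in the first step. ∎

## IV. Examples

### A. An unbounded benefit of acausality

Consider $x^+=(u,x_1)$ with $\kappa(x)=-a\operatorname{median}(x_1,x_2,0)$ and $a>0$. Three bias-free neurons realize this law:

$$\omega=\operatorname{ReLU}(x_1-x_2),\qquad u=-a\operatorname{ReLU}(x_1-\omega)+a\operatorname{ReLU}(-x_2-\omega).$$

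Since $ux_1\le0$, the next two inputs vanish, and $f_\kappa^3=0$. By Corollary 1, for every $a$ some realization passes the test with an acausal multiplier of order one.

The closed loop is odd and maps $(-1,-1)\mapsto(a,-1)\mapsto(0,a)$. Furthermore,

$$(1,1)=\frac1a(a,-1)+\frac{a+1}{a^2}(0,a),$$

and the two weights sum to at most one if $a\ge1+\sqrt2$. A function $W$ as in Theorem 3 would then satisfy

$$W(1,1)\le\max\{W(a,-1),W(0,a)\}<W(-1,-1).$$

By oddness of the loop, it would also satisfy the reverse strict inequality. Thus, for $a\ge1+\sqrt2$, no realization passes the test with a one-sided multiplier, whatever its order, size or activations.

### B. A deadbeat controller that is not deformable

Call an activation *regular* if $\varphi(v)/v$ has limits as $v\to0^\pm$ and as $v\to\pm\infty$. All shifts of ReLU, tanh and the sigmoid are regular.

**Proposition 1.** *Let $n=m=3$, $A=0$ and $B=I$. Suppose that $\Phi$ consists of regular activations and contains all shifts of ReLU. Then there is a piecewise affine $\kappa\in\mathcal N$ with $\kappa\circ\kappa=0$ that has no absolutely stable realization.*

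Homotopy invariants of families of stable vector fields are studied in [21]. In our argument, the scale of the state serves as the parameter of the family.

*Proof.* *An invariant.* For $\kappa\in\mathcal S$, put $\kappa_r(y)=\kappa(ry)/r$. By regularity and induction over the neurons, $\kappa_r$ converges locally uniformly as $r\to0$ and as $r\to\infty$. The limits $\kappa_0,\kappa_\infty$ are positively homogeneous.

All $\kappa_r$ with $r\in[0,\infty]$ obey the same exponential bound, so none has a fixed point on the unit sphere $S^2$. By homogeneity, neither does $\theta\kappa_0$ or $\theta\kappa_\infty$ for $\theta\in[0,1]$. Concatenate the three families

$$y-\theta\kappa_0(y)\ \ (\theta:0\to1),\qquad y-\kappa_r(y)\ \ (r:0\to\infty),\qquad y-\theta\kappa_\infty(y)\ \ (\theta:1\to0).$$

After normalization, this is a loop of maps $S^2\to S^2$ based at the identity. It depends continuously on $\kappa$, and it is null-homotopic if $\kappa$ is linear. Hence it is null-homotopic for every deformable law.

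We use the following classical fact [22]. In the evaluation fibration of the degree-one maps $S^2\to S^2$, the image of the boundary map $\pi_2(S^2)\to\pi_3(S^2)=\mathbb Z$ is generated by the Whitehead square, which is twice a generator. So modifying the constant loop inside a three-ball by a generator of $\pi_3(S^2)$ gives a loop that is not null-homotopic.

*The controller.* Let $H$ map the closed unit ball of $\mathbb R^3$ to $S^2$, equal $-e_1$ on the boundary, and represent the Hopf generator of $\pi_3(S^2)$. With $c=3e_1$, define

$$h(x)=c+3H(x-c)\quad\text{for }|x-c|\le1,\qquad h(x)=0\quad\text{otherwise}.$$

This map is continuous and takes its values on the sphere $|y-c|=3$. Its loop is the constant one, except on the ball $|x-c|\le1$. There we must compare

$$x-h(x)=(x-c)-3H(x-c)\qquad\text{with}\qquad x=(x-c)+3e_1.$$

Shrink the summand $x-c$ to zero in both maps. They remain nonzero and continue to agree on the boundary, and they become $-3H(x-c)$ and a constant. They therefore differ by a generator of $\pi_3(S^2)$, and the loop of $h$ is not null-homotopic.

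Choose a continuous piecewise affine $\kappa$, with finitely many pieces, that vanishes for $|x-c|\ge3/2$ and satisfies $|\kappa-h|\le1/2$. It is a ReLU network with biases [23]. Every map on the segment from $h$ to $\kappa$ vanishes for $|x-c|\ge3/2$ and takes its values in $|y-c|\ge5/2$. Each of them therefore has zero second iterate and no nonzero fixed point. So $\kappa\in\mathcal S$, and its loop is homotopic to that of $h$. Thus $\kappa$ is not deformable, and Theorem 1 gives the claim. ∎

## V. Conclusion

For state feedback networks with skip connections and access to ReLU neurons, acausal Zames-Falb multipliers of order one certify, after a change of realization, exactly the laws that can be deformed to a linear law. No absolute stability criterion does better. These laws include all exponentially stabilizing bias-free ReLU controllers, whereas one-sided multipliers reach only laws with a convex Lyapunov function.

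The results describe what certified networks can express. They do not give an efficient verification method for a given network, because the construction uses a stabilizing path and may add very many neurons. The smallest size of a certified realization remains open, as do the cases of output feedback and of exact realizations without ReLU neurons.

## References

[1] P. Pauli, D. Gramlich, J. Berberich, and F. Allgöwer, "Linear systems with neural network nonlinearities: Improved stability analysis via acausal Zames-Falb multipliers," arXiv:2103.17106, 2021.

[2] H. Yin, P. Seiler, and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Automat. Contr.*, vol. 67, 2022.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Contr.*, vol. 42, 1997.

[4] G. Zames and P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

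[5] J. Willems and R. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Automat. Contr.*, vol. 13, 1968.

[6] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

[7] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[8] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Automat. Contr.*, vol. 69, 2024.

[9] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "Integral quadratic constraints for repeated ReLU," arXiv:2603.17137, 2026.

[10] J. Carrasco, M. Maya-Gonzalez, A. Lanzon, and W. P. Heath, "LMI searches for anticausal and noncausal rational Zames-Falb multipliers," *Syst. Control Lett.*, vol. 70, 2014.

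[11] M. Baader, M. Mirman, and M. Vechev, "Universal approximation with certified networks," arXiv:1909.13846, 2019.

[12] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.

[13] R. Wang and I. R. Manchester, "Youla-REN: Learning nonlinear feedback policies with robust stability guarantees," in *Proc. American Control Conf.*, 2022.

[14] G. Manek and J. Z. Kolter, "Learning stable deep dynamics models," arXiv:2001.06116, 2020.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[16] O. Gonzalez, "Time integration and discrete Hamiltonian systems," *J. Nonlinear Sci.*, vol. 6, 1996.

[17] F. Ferraguti, C. Secchi, and C. Fantuzzi, "A tank-based approach to impedance control with variable stiffness," in *Proc. IEEE ICRA*, 2013.

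[18] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[19] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[21] M. D. Kvalheim, "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions," arXiv:2503.10828, 2025.

[22] G. W. Whitehead, "On products in homotopy groups," *Ann. of Math.*, vol. 47, 1946.

[23] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *Proc. ICLR*, 2018.

## Appendix

### A. Proof of Lemma 3

Every network is a composition of linear maps and of maps that apply one activation to one coordinate. For a linear map $G$, take $e^*=G^\top e$.

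For a composition $g_2\circ g_1$, take

$$e^*=g_1^*\big(z,\,z',\,g_2^*(g_1(z),g_1(z'),e)\big).$$

The constants $L$ multiply. The error is at most $C\varepsilon(|e|^2+|z'-z|^2)$ with $C$ independent of $\varepsilon$, and we rescale $\varepsilon$. It remains to treat one neuron, with $e$ left unchanged in the other coordinates.

Write $F_\varphi=\nabla h$ and $\Delta=z'-z$. Choose an integer $J\ge\varepsilon^{-2}$, put $z_j=z+j\Delta/J$, and define

$$e^*=\frac1{J\varepsilon}\sum_{j=0}^{J-1}\big[F_\varphi(z_j+\varepsilon e)-F_\varphi(z_j)\big].$$

This is the lift of a network with $2J$ neurons of type $\varphi$, and $|e^*|\le|e|$. Since $h$ is convex with 1-Lipschitz gradient,

$$0\le h(y+b)-h(y)-\langle F_\varphi(y),b\rangle\le|b|^2/2. \tag{9}$$

Consider the mixed difference

$$Y=h(z'+\varepsilon e)-h(z')-h(z+\varepsilon e)+h(z).$$

Applying (9) with $b=\varepsilon e$ at $z$ and $z'$ gives

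$$\big|Y-\varepsilon\langle e,F_\varphi(z')-F_\varphi(z)\rangle\big|\le\varepsilon^2|e|^2/2.$$

Applying (9) with $b=\Delta/J$ at all points $z_j$ and $z_j+\varepsilon e$, and telescoping, gives

$$\big|Y-\varepsilon\langle e^*,\Delta\rangle\big|\le|\Delta|^2/(2J).$$

Combining these bounds and dividing by $\varepsilon$ proves (4). ∎

### B. Proof of Lemma 5

The zero lift shows that $A+BK$ is Schur. Take the network $g$ from (6). Write its equations as $v=G_0x+G_1w$, with $G_1$ strictly lower triangular, and its linear read-out as $\bar g(x,w)$.

Append two copies of $g$ to the controller, with zero output weights. Copy $a$ has input $x$, and copy $b$ has input $x_+=Ax+Bu$. From now on, $v,w,p$ refer to the enlarged network. Define the quadratic form

$$Q(x,w)=|\bar g(x_+,w^b)|^2-|\bar g(x,w^a)|^2.$$

By (6), $Q\le-\frac34|x|^2$ on the signals of this network under any lift.

*Step 1: a static multiplier.* We claim that $Q+p^\top Mw$ is negative definite in $(x,w)$ for some multiplier $M$ of order zero.

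Suppose not. Separate the convex set of these forms from the open cone of negative definite forms. This gives a nonzero $Z\succeq0$ whose trace pairing with each form in the set is nonnegative.

Write $Z$ as the Gram matrix of vectors $x_1,\dots,x_n,w_1,\dots,w_q$ in a Euclidean space $E$, and define $v,p\in E^q$ by the linear network equations. Since the multipliers form a cone, we get

$$Q(x,w)\ge0,\qquad\langle p,Mw\rangle\ge0\quad\text{for every multiplier }M\text{ of order zero}.$$

Fix a type, and add an index $0$ with $w_0=p_0=0$. Let $e_j$ be the unit vectors of $\mathbb R^q$, and put $e_0=0$. For a cycle $j_1,\dots,j_r,j_{r+1}=j_1$ of distinct indices of this type, possibly including $0$, the matrix $\sum_te_{j_t}(e_{j_t}-e_{j_{t+1}})^\top$ is a multiplier. Therefore

$$\sum_t\langle p_{j_t},w_{j_t}-w_{j_{t+1}}\rangle\ge0,$$

which says that the pairs $(w_j,p_j)$ are cyclically monotone.

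By [20, Thm. 24.8], they lie in the subdifferential of a closed proper convex function $\psi$. Its proximal map $F_\varphi=(I+\partial\psi)^{-1}$ is 1-Lipschitz and is the gradient of a convex function [20, §31]. It satisfies $F_\varphi(0)=0$ and $F_\varphi(v_j)=w_j$.

Doing this for each type yields a lift under which $w$ is the vector of neuron outputs at $x$. Then $0\le Q(x,w)\le-\frac34|x|^2$. Hence $x=0$, so $w=0$ and $Z=0$. This contradiction proves the claim.

*Step 2: coupling consecutive times.* Along trajectories, copy $b$ computes what copy $a$ will compute one step later. Let $\eta=(x,v_{-1},w_{-1})$, and define

$$r(\eta)=v_{-1}^b-G_0x-G_1w_{-1}^b,\qquad\Delta=w^a-w_{-1}^b.$$

Identically in $(\eta,w)$, we have $r(\eta_+)=0$ and $p^a-p_{-1}^b=(G_1-I)\Delta-r(\eta)$.

Since $G_1$ is strictly lower triangular, there is a diagonal $\Lambda\succ0$ with $\Delta^\top\Lambda(G_1-I)\Delta\le-2|\Delta|^2$ for all $\Delta$. Indeed, a large multiple of $\operatorname{diag}(\tau,\tau^2,\dots)$ works for small $\tau>0$. Consequently,

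$$t:=(p^a-p_{-1}^b)^\top\Lambda(w^a-w_{-1}^b)\le-|\Delta|^2+\tfrac14|\Lambda r(\eta)|^2. \tag{10}$$

Put $U(\eta)=|\bar g(x,w_{-1}^b)|^2$ and $z=(x,w)$. Then

$$U(\eta_+)-U(\eta)=Q+|\bar g(x,w^a)|^2-|\bar g(x,w^a-\Delta)|^2\le Q+C|z||\Delta|.$$

By Step 1 and Young's inequality, there are $c,\gamma>0$ with

$$U(\eta_+)-U(\eta)+p^\top Mw\le-c|z|^2+\gamma|\Delta|^2. \tag{11}$$

Define $X\succ0$ and $\tilde s$ by

$$\eta^\top X\eta=U(\eta)+\tfrac\gamma4|\Lambda r(\eta)|^2+\varepsilon|\eta|^2,\qquad\tilde s=p^\top Mw+\gamma t.$$

From (10) and (11),

$$\eta_+^\top X\eta_+-\eta^\top X\eta+\tilde s\le-c|z|^2+\varepsilon|\eta_+|^2-\varepsilon|\eta|^2.$$

Since $\eta_+$ is a linear function of $z$, the right side is negative definite in $(\eta,w)$ for small $\varepsilon>0$. Along the loop, $p^\top Mw\ge0$. Also $t\ge0$, because corresponding neurons of the two copies have the same type. Thus $\tilde s\ge0$ at every step.

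*Step 3: the multiplier of order one.* Obtain $M_0$ from $M$ by adding $\gamma\Lambda$ to the blocks $(a,a)$ and $(b,b)$. Let $M_1$ have the single nonzero block $-\gamma\Lambda$ in position $(a,b)$, and put $M_{-1}=M_1^\top$. The row and column sums of $\sum_jM_j$ equal those of $M$, so this is a multiplier.

Let $D$ have the single nonzero block $\gamma\Lambda$ in position $(b,b)$. The supply (2) is then $s=\tilde s+p^\top Dw-p_{-1}^\top Dw_{-1}$. Hence (3) holds for $s$ with the quadratic form $\eta^\top X\eta-p_{-1}^\top Dw_{-1}$. ∎

### C. Proof of Theorem 2(b)

Let $\mu$ be the gauge of $\Omega$. By compactness, $\mu(f_\kappa(x))\le\rho_0<1$ on $\Omega$. The continuous, positively homogeneous law $\hat\kappa(x)=\mu(x)\kappa(x/\mu(x))$ therefore satisfies

$$\mu(Ax+B\hat\kappa(x))\le\rho_0\,\mu(x).$$

By the lattice form of the Stone-Weierstrass theorem on the sphere, bias-free ReLU networks are dense among continuous, positively homogeneous functions. Given a small $\varepsilon>0$, choose such networks $\kappa'$ and $\mu'$ with $\|\kappa'-\hat\kappa\|\le\varepsilon$ and $(1-\varepsilon)\mu\le\mu'\le\mu$. Define $\tilde\kappa\in\mathcal N$ by

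$$\tilde\kappa_j=\kappa_j+\operatorname{clip}\big(\kappa'_j-\kappa_j,\ \lambda\operatorname{ReLU}(\mu'-1)\big).$$

On $\Omega$, we have $\tilde\kappa=\kappa$. For $\lambda$ large, $\tilde\kappa=\kappa'$ wherever $\mu\ge(1+\varepsilon)/(1-\varepsilon)$. In the shell between these two regions, $\tilde\kappa_j$ lies between $\kappa_j$ and $\kappa'_j$, and $|\kappa-\hat\kappa|\le C\varepsilon$ because $\kappa$ is Lipschitz.

Thus $|\tilde\kappa(x)-\hat\kappa(x)|\le C\varepsilon|x|$ outside $\Omega$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, it follows that $\mu(f_{\tilde\kappa}(x))\le\rho_1\mu(x)$ outside $\Omega$, with $\rho_1<1$.

For every $\theta\in(0,1]$, the map $\theta f_{\tilde\kappa}$ now contracts $\mu$ outside $\Omega$, leaves $\Omega$ invariant, and contracts $V$ on $\Omega$. It is therefore GES, and part (a) shows that $\tilde\kappa$ is deformable. ∎
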